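# LEARNING THRESHOLD FUNCTIONS UNDER THE UNIFORM DISTRIBUTION IN NEARLY OPTIMAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their work on the Chow Parameters Problem (STOC 2008), O'Donnell and Servedio showed that a threshold function over $n$ bits can be learned to constant accuracy from uniform random examples in time $\tilde O(n^2)$, roughly the time it takes to read the examples. The dependence on the accuracy $\epsilon$ was exponential. We determine the complexity of this learning problem in both parameters, up to polylogarithmic factors:

> Given uniform random examples with arbitrary labels, our algorithm makes one pass over $\tilde O(n/\epsilon)$ examples and performs $\tilde O(n^2/\epsilon)$ bit operations in $\tilde O(n)$ bits of memory. With high probability it outputs a threshold function of error $O(\mathsf{opt}\log^2(2/\mathsf{opt}))+\epsilon$, where $\mathsf{opt}$ is the error of the best threshold function. Conversely, there is a constant $C$ such that for $\epsilon\le 1/C$ and $n\ge C\log^2(n/\epsilon)$, every learner must inspect $\tilde\Omega(n^2/\epsilon)$ bits of its examples, even when $\mathsf{opt}=0$.

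The core of the algorithm sees the target only through approximate Chow Parameters (size and weighted center of mass) of polylogarithmically many adaptively chosen subsets of the cube. This leads to three further results, all for the uniform distribution:

(i) Proper learning to error $\epsilon$ under nasty noise of rate $\Omega(\epsilon/\log^3(2/\epsilon))$, with $\tilde O(n^2/\epsilon)$ arithmetic operations.

(ii) Online prediction of $N\ge 2n$ noise-free examples with $\tilde O(n)$ expected mistakes, $\tilde O(n)$ memory, and $\tilde O(n)$ amortized time per example.

(iii) Learning in polylogarithmic parallel time with $\tilde O(n^2/\epsilon)$ work.

**Key words.** threshold functions, Chow Parameters, agnostic learning, nearly linear time, lower bounds

**AMS subject classifications.** 68Q32, 68Q17, 68W20, 06E30

## 1. Introduction.

We study how long it takes to learn the following functions from random examples.

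**Definition 1.1.** *The* threshold function *with weights $w_0,\dots,w_n\in\mathbb R$ maps $x\in\{-1,1\}^n$ to $\mathrm{sgn}(w_0+w_1x_1+\cdots+w_nx_n)$. A* source *is a distribution on pairs $(x,y)\in\{-1,1\}^n\times\{-1,1\}$ under which $x$ is uniform. The* error *of a function $f$ is $\Pr[f(x)\ne y]$, and $\mathsf{opt}$ is the least error of a threshold function.*

Chow [7] proved in 1961 that a threshold function is pinned down by the size and the center of mass of its set of positive inputs. O'Donnell and Servedio [17] gave the first efficient approximate reconstruction from these *Chow Parameters*. As an application they learned threshold functions to constant accuracy with $\tilde O(n^2)$ bit operations, and they pointed out that any adequate sample is already $\Omega(n^2)$ bits long. At constant accuracy, then, learning costs little more than reading the data. We ask whether this remains true at every accuracy.

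**The Optimal-Time Learning Problem.** Given $\epsilon$ and a source with $\mathsf{opt}=0$, find the weights of a threshold function of error at most $\epsilon$, in time nearly linear in the number of bits that a learner has to read. If $\mathsf{opt}>0$, come close to $\mathsf{opt}$ in the same time.

Throughout, $\delta$ is a failure probability, and $\tilde O(\cdot)$ and $\tilde\Omega(\cdot)$ hide factors polynomial in $\log(n/(\epsilon\delta))$. A learner is *proper* if its output is a threshold function.

### 1.1. Background on the problem.

The learner of [17] reaches error $\mathsf{opt}^{\Omega(1)}+\epsilon$ in time $\tilde O(n^2)\cdot 2^{\mathrm{poly}(1/\epsilon)}$. De, Diakonikolas, Feldman and Servedio [11] reduced the time to $\tilde O(n^2)\cdot(1/\epsilon)^{O(\log^2(1/\epsilon))}$, with a weaker dependence on $\mathsf{opt}$. They also showed that the robust form of Chow's Theorem, on which their algorithm rests, necessarily has a superpolynomial loss.

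When $\mathsf{opt}=0$ one can use linear programming. Combined with the weight bound of [11], the solver of van den Brand et al. [3] takes $\tilde O(n^2/\epsilon+n^{2.5})$ arithmetic operations. This is already nearly linear in the sample length for $\epsilon\le n^{-1/2}$. Solvers based on fast matrix multiplication [8] are faster on small samples, but still superquadratic in $n$. These methods maintain dense matrices, take polynomially many iterations, and do not handle noisy labels.

Fully polynomial algorithms for noisy labels are recent. Kalai et al. [16] achieve error $\mathsf{opt}+\epsilon$ in time $n^{\mathrm{poly}(1/\epsilon)}$, and give evidence that this error cannot be reached in fully polynomial time. Chandrasekaran, Klivans, Stavropoulos and Vasilyan [5] gave a proper $\mathrm{poly}(n,1/\epsilon)$-time learner with error $O(\mathsf{opt}^{1/25})+\epsilon$. The work closest to ours is by Diakonikolas, Iakovidis and Ma [12]. They reach error $O(\eta\log^5(1/\eta))$ at noise rate $\eta$ in polynomial time, even under nasty noise. Their hypothesis is a decision list, and their proper variant takes quasipolynomial time.

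For origin-centered halfspaces under the uniform distribution on the *sphere*, variants of the Perceptron algorithm have the kind of efficiency we are after [10, 19]. Their analysis needs thin slabs to have small probability. This fails on the cube, where a hyperplane can contain half of the points.

### 1.2. The problem reframed in terms of bits read.

A lower bound on the number of examples does not show that a learner must read them in full. In the usual hard family for the $\Omega(n/\epsilon)$ sample bound, the target is constant unless its first $\log(1/\epsilon)-O(1)$ inputs all equal $1$. A learner can then discard a typical example after looking at $O(1)$ bits. We therefore use the following model, an adaptive relative of the Restricted Focus of Attention model [1].

**Definition 1.2.** *A* probe learner *has access to an infinite table of independent examples. A* probe *reveals one coordinate, or the label, of one example. Probes may be chosen adaptively and in any order. Computation is free, and the hypothesis may be any Boolean function.*

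A lower bound on probes is an unconditional lower bound on bit operations.

### 1.3. Our results.

**Main Theorem.** *There is a randomized algorithm $\mathcal B$ with the following property. Given $0<\epsilon,\delta<1/2$ and access to any source, $\mathcal B$ makes one pass over $\tilde O(n/\epsilon)$ independent examples, performs $\tilde O(n^2/\epsilon)$ bit operations, and uses $\tilde O(n)$ bits of memory. With probability at least $1-\delta$ it outputs the weights of a threshold function of error at most*
$$O\big(\mathsf{opt}\cdot\log^2(2/\mathsf{opt})\big)+\epsilon .$$

The first term is read as $0$ when $\mathsf{opt}=0$. To our knowledge, no earlier paper gives a proper learner with error $\mathsf{opt}\cdot\mathrm{polylog}(1/\mathsf{opt})+\epsilon$ on the cube in any fully polynomial time. The polylogarithmic factors in our running time are large, and we have not optimized them. Apart from these factors, the running time is the best possible.

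**Theorem 1.3.** *There is a constant $C$ such that the following holds whenever $\epsilon\le1/C$ and $n\ge C\log^2(n/\epsilon)$. Suppose a probe learner achieves error at most $\epsilon$ with probability at least $2/3$ on every source with $\mathsf{opt}=0$. Then in the worst case it makes $\Omega\big(n^2/(\epsilon\log^5(n/\epsilon))\big)$ probes.*

### 1.4. Our approach.

In [17] a weight vector is split into a head, supported on a few influential coordinates, and a tail. Our head is instead a combination of $k=O(\log(2/\epsilon))$ linear forms, which the algorithm keeps revising. By [11] we may assume that the target has weights $w^*$ with $|w^*\cdot x|\ge1$ everywhere and $\|w^*\|\le W$, where $\log W$ is polylogarithmic. We maintain a head such that some multiple of $w^*$ has a tail of norm at most $1$. At first the multiple is $w^*/W$, and we aim to double it $\log W$ times.

**First ingredient: iterating Chow Parameters finds good weights or a region of small margin.** We repeatedly add to the current weights the center of mass of the signed examples that are not yet classified with a large margin. Suppose that polylogarithmically many such steps fail to give error $O(\epsilon)$. Then we obtain a set of points, of probability $\Omega(\epsilon)$, on which the target's linear form is small relative to the current scale. This set can be recognized without labels.

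**Second ingredient: a region of small margin improves the head.** The second-moment matrix of such a region gives one of two kinds of progress. It may shrink a $k$-dimensional ellipsoid known to contain the head coefficients, which can happen only polylogarithmically many times in a row. Otherwise it supplies $k$ new linear forms that serve as a head for twice the current multiple of $w^*$.

**The algorithm and its antecedents.** The algorithm alternates between the two ingredients. The second needs no labels, so it runs on points that the algorithm regenerates from a seed of $\tilde O(n)$ bits. No $n\times n$ matrix is ever stored.

We take three ideas from [12]: dense subsets of the cube have few small eigenvalues, the target is confined ever closer to the corresponding eigenspace, and the weight bound of [11] limits the number of such steps. Averaged Perceptron updates go back at least to [2], and updates by Chow Parameters appear in [11]. Our ellipsoid step is a rescaling of the kind used in [13, 9, 15], and the new linear forms are found by randomized range finding [14].

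Rescaling methods ordinarily take a number of rounds that grows with $n$. The main new point is that we rescale only inside a small head, which we discard and replace after each doubling. This keeps the hypothesis linear and the number of rounds polylogarithmic.

### 1.5. Consequences in other learning models.

In the *nasty noise* model [4] with rate $\eta$, an adversary sees the whole noise-free sample. It then replaces an $\eta$ fraction of the examples by arbitrary elements of $\{-1,1\}^n\times\{-1,1\}$.

**Theorem 1.4.** *There is a constant $c'>0$ such that, under the uniform distribution with nasty noise of rate at most $c'\epsilon/\log^3(2/\epsilon)$, threshold functions can be properly learned to error $\epsilon$ with probability $1-\delta$, using $\tilde O(n/\epsilon)$ examples and $\tilde O(n^2/\epsilon)$ arithmetic operations.*

Compared with the main theorem of [12], this makes the hypothesis a threshold function, makes the time nearly linear in a nearly optimal sample, and lowers $\log^5$ to $\log^3$.

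**Theorem 1.5.** *Let $N\ge2n$ be given, and let $N$ independent uniform points be labeled by an unknown threshold function. There is an online algorithm, predicting each label before seeing it, that makes $n\cdot\mathrm{polylog}\,N$ mistakes in expectation. It uses $n\cdot \mathrm{polylog}\,N$ bits of memory and $nN\cdot\mathrm{polylog}\,N$ bit operations in total.*

**Theorem 1.6.** *If the examples are supplied in an array, the error guarantee of the Main Theorem can be achieved on a randomized PRAM in time $\mathrm{polylog}(n/(\epsilon\delta))$ and work $\tilde O(n^2/\epsilon)$.*

## 2. Preliminaries.

### 2.1. Notation and parameters.

We prepend a coordinate $x_0=1$ to every input. Thus $x\in\mathbb R^d$ with $d=n+1$, and threshold functions have the form $\mathrm{sgn}(w\cdot x)$. Unless stated otherwise, expectations are over uniform $x$, matrix norms are operator norms, and logarithms are to base 2. We write $a_+=\max(a,0)$.

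Given $0<\epsilon\le 1/2$, let $k$ be the least power of two that is at least $C_0\log(2/\epsilon)$, where $C_0$ is a large absolute constant. Put
$$c=2^{-15},\qquad h=128k,\qquad T=(32h^2/c)^2,\qquad \gamma=\frac{h}{5\sqrt T}=\frac{c}{160h}.$$

### 2.2. Mathematical tools.

The following inequalities can be found in [18].

**Fact 2.1.** *Let $x$ be uniform on $\{-1,1\}^d$.*

*(Hoeffding) If $\|v\|\le1$ and $a\ge0$, then $\Pr[|v\cdot x|>a]\le2e^{-a^2/2}$.*

*(Hanson–Wright) If $V\in\mathbb R^{d\times k}$ has orthonormal columns, then $\Pr[\|V^\top x\|^2\le k/2]\le 2e^{-\Omega(k)}$.*

Both events are invariant under $x\mapsto-x$, so the bounds also hold when $x_0$ is fixed to $1$.

**Fact 2.2.** *(Matrix Bernstein) Let $\hat\Sigma$ be the average of $m$ i.i.d. positive semidefinite $D\times D$ matrices with norm at most $R$ and mean $\Sigma$. For $0<a\le1$,*
$$\Pr[\|\hat\Sigma-\Sigma\|>a]\le2D\exp\Big(-\Omega\Big(\frac{ma^2}{R(\|\Sigma\|+1)}\Big)\Big).$$

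Part (ii) of the next lemma is the eigenvalue bound of [12], stated for weight functions.

**Lemma 2.3.** *Let $\nu$ be a function on the cube with $0\le\nu\le1/\epsilon$ and $\mathbf E[\nu]\le1$.*

*(i) If $\|v\|\le1$, then $\mathbf E[(|v\cdot x|-\sqrt k)_+^2]\le c\epsilon$ and $\mathbf E[\nu\,(v\cdot x)^2]\le2k$.*

*(ii) If $\mathbf E[\nu]\ge1/32$, then $\mathbf E[\nu\, xx^\top]$ has fewer than $k$ eigenvalues below $1/128$.*

*Proof.* For $a\ge0$, Hoeffding's bound gives
$$\Pr[|v\cdot x|>\sqrt k+a]\le2e^{-k/2}e^{-a^2/2}. \tag{2.1}$$
Integrating against $2a\,da$ bounds the first expectation in (i) by $4e^{-k/2}\le c\epsilon$. By the triangle inequality, the second is at most $(\sqrt k+\sqrt c)^2\le2k$.

For (ii), let $V$ have $k$ orthonormal columns. Then $\Pr[\|V^\top x\|^2\le k/2]\le\epsilon/64$, so
$$\mathbf E[\nu\|V^\top x\|^2]\ge\frac k2\Big(\frac1{32}-\frac1{64}\Big)=\frac k{128}.$$
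Hence the columns of $V$ cannot all be eigenvectors with eigenvalue below $1/128$. □

### 2.3. Margins, frames, and the Chow oracle.

Theorem 2 of [11] states that every threshold function agrees, outside an $\eta$ fraction of the cube, with one whose weights $w_1,\dots,w_n$ are integers satisfying $\sum w_i^2\le n(1/\eta)^{O(\log^2(1/\eta))}$. We may take $w_0$ to be a half-integer with $|w_0|\le\sum_{i\ge1}|w_i|+\frac12$. Doubling all weights gives the following form.

**Theorem 2.4** ([11]). *For $0<\eta<1/2$ there is a power of two $W=2^{O(\log d+\log^3(1/\eta))}$ with the following property. Every threshold function agrees, outside an $\eta$ fraction of the cube, with some $f(x)=\mathrm{sgn}(w^*\cdot x)$ such that*
$$\|w^*\|\le W\quad\text{and}\quad |w^*\cdot x|\ge1\ \text{ for all }x. \tag{2.2}$$

We say that $w$ *represents* $f$ if $f(x)\,w\cdot x>0$ for all $x$. The next definition formalizes the split into head and tail.

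**Definition 2.5.** *A* frame *is a pair $(U,Q)$, where $U\in\mathbb R^{d\times k}$ and $Q$ is a positive definite $k\times k$ matrix. It* holds *a vector $w$ if*
$$w=U\alpha+\beta\quad\text{for some }\alpha,\beta\text{ with }\alpha^\top Q\alpha\le1\text{ and }\|\beta\|\le1.$$

Fix a frame. Let $\ell(x)=x^\top UQ^{-1}U^\top x$, and let $t(x)$ be the largest of $1,\frac12,\frac14,\dots$ with $t(x)^2\ell(x)\le h^2$. Then
$$t(x)<1\quad\text{implies}\quad t(x)^2\ell(x)>h^2/4. \tag{2.3}$$

Let $\mathcal H$ be the space $\mathbb R^k\times\mathbb R^d$ with inner product $\langle(a,b),(a',b')\rangle=a^\top Q^{-1}a'+b\cdot b'$. We call the two components the *head* and the *tail*. Define
$$\Phi(x)=t(x)\,(U^\top x,\ x)\in\mathcal H,\qquad w(g)=UQ^{-1}a+b\quad\text{for } g=(a,b).$$
Then $\langle g,\Phi(x)\rangle=t(x)\,w(g)\cdot x$. The head of $\Phi(x)$ has norm at most $h$, and $\|\Phi(x)\|^2\le h^2+d$. If the frame holds $w$, then $g^*=(Q\alpha,\beta)$ satisfies
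$$w(g^*)=w,\qquad\|g^*\|^2\le2,\qquad|\langle g^*,\Phi(x)\rangle|\le h+|\beta\cdot x|. \tag{2.4}$$

**Definition 2.6.** *A query to a* Chow oracle *for $f$ consists of a frame and a vector $g\in\mathcal H$. It specifies the set*
$$S=\{x: f(x)\langle g,\Phi(x)\rangle\le6h^2\}.$$
*Write $p=\Pr[S]$. The oracle gives one of two answers.*

- *It may answer "small" if $p\le3\epsilon$.*
- *It may return a pair $(\hat p,u)$ if $p\ge\epsilon$. Here $\hat p\in[p,4p]$ is a power of two, and $u\in\mathcal H$ satisfies $\|u-\mathbf E[f\Phi\mid S]\|\le\gamma$.*

The set $S$ contains every $x$ with $\mathrm{sgn}(w(g)\cdot x)\ne f(x)$, so the answer "small" certifies the weights $w(g)$. Note that the center of mass is needed only to accuracy $\gamma=\Theta(1/\log(2/\epsilon))$.

## 3. First ingredient: good weights or a region of small margin.

A *round* in a given frame proceeds as follows. Set $g_0=0$. For $\tau=0,\dots,T-1$, query the oracle at $g_\tau$. If it answers "small", stop with the weights $w(g_\tau)$. If it returns $(\hat p_\tau,u_\tau)$, set $g_{\tau+1}=g_\tau+u_\tau$.

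If the round does not stop, define
$$B_\tau=\{x:|\langle g_\tau,\Phi(x)\rangle|\le6h^2\},\qquad\nu=\frac1T\sum_{\tau<T}\frac{\mathbf 1_{B_\tau}}{\hat p_\tau},\qquad M=\mathbf E[\nu\,t^2\,xx^\top].$$
The algorithm can evaluate $\nu(x)$ without knowing $f(x)$.

**Lemma 3.1.** *Suppose the frame holds a vector $w$ that represents $f$, and the round does not stop. Then*
$$0\le\nu\le1/\epsilon,\qquad \tfrac1{16}\le\mathbf E[\nu]\le1,\qquad\|M\|\le2k,\qquad w^\top Mw\le2c.$$

*Proof.* Let $S_\tau\supseteq B_\tau$ be the set specified by the query $g_\tau$, and put
$$\bar u_\tau=\mathbf E[f\Phi\mid S_\tau],\qquad b_\tau=\Pr[B_\tau\mid S_\tau],\qquad\mu=\frac1T\sum_{\tau<T}\frac{\mathbf 1_{S_\tau}}{\Pr[S_\tau]}.$$
Then $\nu\le\mu\le1/\epsilon$ and $\mathbf E[\mu]=1$. Lemma 2.3(i) gives $\|M\|\le2k$. Applied to $\mathbf 1_{S_\tau}/\Pr[S_\tau]$, it also bounds the norm of the tail of $\bar u_\tau$ by $\sqrt{2k}$. Therefore $\|\bar u_\tau\|\le\sqrt{h^2+2k}$ and $\|u_\tau\|\le2h$.

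We claim that $\|g_\tau\|^2\le18h^2\tau$ for all $\tau\le T$. Assume this for some $\tau<T$. Then $\gamma\|g_\tau\|\le\gamma\cdot5h\sqrt T=h^2$. The quantity $f\langle g_\tau,\Phi\rangle$ is at most $6h^2$ on $B_\tau$ and less than $-6h^2$ on $S_\tau\setminus B_\tau$. Hence $\langle g_\tau,\bar u_\tau\rangle\le6h^2(2b_\tau-1)$, and
$$\|g_{\tau+1}\|^2-\|g_\tau\|^2\le12h^2(2b_\tau-1)+2h^2+4h^2=6h^2(4b_\tau-1). \tag{3.1}$$
This is at most $18h^2$, which proves the claim by induction.

Summing (3.1) over $\tau$ and using $\|g_T\|^2\ge0$, we see that the average of the $b_\tau$ is at least $1/4$. Since $\hat p_\tau\le4\Pr[S_\tau]$, it follows that $\mathbf E[\nu]\ge1/16$.

Now let $F(x)=f(x)\langle g^*,\Phi(x)\rangle=t(x)|w\cdot x|$. By (2.4),
$$\mathbf E[\mu F]=\Big\langle g^*,\frac1T\sum_\tau\bar u_\tau\Big\rangle\le\sqrt2\Big(\frac{\|g_T\|}T+\gamma\Big)\le\frac{8h}{\sqrt T}=\frac c{4h}.$$
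Also $0\le F\le2h+Y$, where $Y=(|\beta\cdot x|-\sqrt k)_+$. Thus $F^2\le2hF+FY\le 2hF+(F^2+Y^2)/2$, that is, $F^2\le4hF+Y^2$. Lemma 2.3(i) gives $\mathbf E[\mu Y^2]\le c$. We conclude that
$$w^\top Mw=\mathbf E[\nu F^2]\le\mathbf E[\mu F^2]\le2c.\qquad\square$$

## 4. Second ingredient: a region of small margin improves the head.

Throughout this section we assume the hypotheses of Lemma 3.1.

### 4.1. Approximating $M$ in small space.

Let $x^1,\dots,x^m$ be $q$-wise independent uniform points of the cube. To generate them, use for each coordinate an independent random polynomial of degree less than $q$ over a binary field of size $\mathrm{poly}(m)$, and take one bit of its value at the $j$th field element. The seed has $O(nq\log m)$ bits, and each $x^j$ can be recomputed with $n\cdot\mathrm{poly}(q,\log m)$ bit operations. Define
$$\hat M=\frac1m\sum_j\nu(x^j)\,t(x^j)^2\,x^j(x^j)^\top,\qquad A=U^\top\hat MU,\qquad\Delta=\mathrm{tr}(Q^{-1}A).$$

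**Lemma 4.1.** *Let $R=(h^2+d)/\epsilon$ and $0<\delta'<1/2$. For a suitable even $q=O(\log(R/\delta'))$ and a suitable power of two $m=O(Rh^2q\log R)$, with probability at least $1-\delta'$,*
$$\|\hat M-M\|\le c,\qquad w^\top\hat Mw\le4c,\qquad\big|\Delta-\mathbf E[\nu t^2\ell]\big|\le kc. \tag{4.1}$$

*Proof.* Let $\Sigma=\mathbf E[\nu\,\Phi\otimes\Phi]$, an operator on $\mathcal H$, and let $\hat\Sigma$ be the corresponding average over the $x^j$. Each term of the average has norm at most $R$, so $\|\hat\Sigma-\Sigma\|\le R$ always. By Lemma 2.3(i), $\|\Sigma\|\le(h+\sqrt{2k})^2\le4h^2$.

Suppose first that the points are fully independent. Fact 2.2 and the choice of $m$ give $\Pr[\|\hat\Sigma-\Sigma\|>c/4]\le(c/(4R))^q$. Hence
$$\mathbf E\,\mathrm{tr}\big((\hat\Sigma-\Sigma)^q\big)\le2(d+k)(c/4)^q.$$
The trace expands into terms that each involve at most $q$ points, so this bound also holds under $q$-wise independence. Markov's inequality now gives $\Pr[\|\hat\Sigma-\Sigma\|>c]\le2(d+k)4^{-q}\le\delta'$.

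If $\|\hat\Sigma-\Sigma\|\le c$, then $|w(g)^\top(\hat M-M)w(g)|\le c\|g\|^2$ for every $g\in\mathcal H$. Taking $g=(0,b)$ gives the first bound in (4.1). Taking $g=g^*$ and using Lemma 3.1 gives the second. Summing over $g=(Q^{1/2}e_i,0)$ for $i=1,\dots,k$ gives the third. □

For the rest of the section we assume (4.1). In particular, the eigenvalues of $\hat M$ lie in $[0,4k]$.

### 4.2. Large $\Delta$: rescaling the head.

**Lemma 4.2.** *Suppose $\Delta\ge h^2/256$, and let*
$$Q'=\frac{h^2Q+A}{h^2+9k}.$$
*Then $(U,Q')$ holds $w$. Moreover $\det Q'\ge1.003\det Q$, $\ Q'\succeq Q/2$, and $\|Q'\|\le\max(\|Q\|,\|U\|^2)$.*

*Proof.* Since $U\alpha=w-\beta$,
$$\alpha^\top A\alpha=(w-\beta)^\top\hat M(w-\beta)\le(\sqrt{4c}+\sqrt{4k})^2\le9k.$$
Thus $\alpha^\top Q'\alpha\le1$. For positive semidefinite $P$ we have $\det(I+P)\ge1+\mathrm{tr}\,P$, so
$$\frac{\det Q'}{\det Q}\ge\frac{1+\Delta/h^2}{(1+9k/h^2)^k}\ge\frac{257}{256}\,e^{-9/128^2}\ge1.003.$$
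Finally, $Q'$ is a convex combination of $Q$ and $A/(9k)$ with weight at least $1/2$ on $Q$, and $\|A\|\le4k\|U\|^2$. □

### 4.3. Small $\Delta$: replacing the head.

Let $W\ge1$, let $K$ be a power of two, and put $\Gamma=2KdkW$ and $N=2^{13}k\lceil\ln(4dk\Gamma)\rceil$. For $\lambda\in[0,4k]$ define
$$\psi(\lambda)=\Pr\Big[\mathrm{Binomial}\Big(N,\frac\lambda{4k}\Big)<\frac N{2^{11}k}\Big].$$
This is a polynomial in $\lambda$ of degree at most $N$, with values in $[0,1]$. Markov's inequality and the Chernoff bound give, respectively,
$$1-\psi(\lambda)\le512\lambda,\qquad\text{and}\qquad\psi(\lambda)\le e^{-N/(2^{13}k)}\le\frac1{4dk\Gamma}\quad\text{for }\lambda\ge\frac1{256}. \tag{4.2}$$

**Lemma 4.3.** *Suppose $\Delta<h^2/256$.*

*(i) Some point $x$ of the cube has $|w\cdot x|<1$.*

*(ii) Assume $\|2w\|\le W$. Let $G\in\mathbb R^{d\times k}$ have independent entries uniform on $\{1/K,2/K,\dots,1\}$, and let $U'=\psi(\hat M)G$. Then $\|U'\|^2\le dk$, and with probability at least $1-k/K$ the frame $(U',I/\Gamma^2)$ holds $2w$.*

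*Proof.* By (4.1), $\mathbf E[\nu t^2\ell]<h^2/128$. By (2.3), this gives $\mathbf E[\nu\mathbf 1_{t<1}]<1/32$, and so
$$\mathbf E[\nu\mathbf 1_{t=1}]\ge1/32.$$
Since $\mathbf E[\nu\mathbf 1_{t=1}(w\cdot x)^2]\le w^\top Mw\le2c<1/32$, part (i) follows.

We have $M\succeq\mathbf E[\nu\mathbf 1_{t=1}xx^\top]$. By Lemma 2.3(ii) and (4.1), the number $k'$ of eigenvalues of $\hat M$ below $1/256$ is less than $k$. Let the columns of $V$ be orthonormal eigenvectors for these eigenvalues. Let $G'$ consist of the first $k'$ columns of $G$.

Every unit vector $v\in\mathbb R^d$ has a coordinate of magnitude at least $1/\sqrt d$. Conditioning on the other entries of a column $z$ of $G$ shows that
$$\Pr\big[|v\cdot z|<1/(2K\sqrt d)\big]\le1/K.$$
For each column of the square matrix $V^\top G'$, apply this with $v=Ve$, where $e$ is a unit vector orthogonal to the other columns. With probability at least $1-k/K$, every column is at distance at least $1/(2K\sqrt d)$ from the span of the others. The reciprocals of these distances are the norms of the rows of the inverse, so $\|(V^\top G')^{-1}\|\le2K\sqrt{dk}$.

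On this event let $\alpha'=(V^\top G')^{-1}V^\top(2w)$, padded with zeros to length $k$. (If $k'=0$, take $\alpha'=0$.) Then $\|\alpha'\|\le\Gamma$, and $G\alpha'-2w$ is orthogonal to the columns of $V$. By the second bound in (4.2),
$$\|\psi(\hat M)(G\alpha'-2w)\|\le\frac{\sqrt{dk}\,\Gamma+W}{4dk\Gamma}\le\frac12.$$
By the first bound in (4.2) and the inequality $(1-\psi)^2\le1-\psi$,
$$\|w-\psi(\hat M)w\|^2\le512\,w^\top\hat Mw\le2^{11}c=\frac1{16}.$$
Together these give $\|2w-U'\alpha'\|\le1$, so the new frame holds $2w$. Finally, $\|U'\|\le\|G\|\le\sqrt{dk}$. □

## 5. Reconstructing a threshold function from a Chow oracle.

In this section $W$ is a power of two and $L=\log(dW/(\epsilon\delta))$. Oracle answers are understood to have dyadic entries with $\mathrm{poly}(L)$ bits. We check below that this much precision suffices.

**Theorem 5.1.** *Let $f=\mathrm{sgn}(w^*\cdot x)$ satisfy (2.2). There is an algorithm $\mathcal A$ which, given $\epsilon,\delta,W$ and a Chow oracle for $f$, outputs with probability at least $1-\delta$ a vector $w$ with $\Pr[\mathrm{sgn}(w\cdot x)\neq f(x)]\le3\epsilon$. It makes $\mathrm{poly}(L)$ queries, performs $(n^2/\epsilon)\,\mathrm{poly}(L)$ bit operations, and uses $n\,\mathrm{poly}(L)$ bits of memory.*

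*Proof.* **Description of $\mathcal A$.** Let $K$ be the least power of two that is at least $2k(1+\log W)/\delta$. Define $\Gamma$ and $\psi$ as in Section 4.3.

*Step 0.* Set $U=0$ and $Q=I/\Gamma^2$.

*Step 1.* Run a round in the frame $(U,Q)$. If it stops, output its weights and halt.

*Step 2.* Choose a fresh seed for $\hat M$, and compute $A$ and $\Delta$.

*Step 3.* If $\Delta\ge h^2/256$, *rescale*: set $Q\leftarrow(h^2Q+A)/(h^2+9k)$. Otherwise *replace*: draw a fresh $G$, and set $U\leftarrow\psi(\hat M)G$ and $Q\leftarrow I/\Gamma^2$. Return to Step 1.

If $\mathcal A$ is ever about to exceed the resource bounds derived below, it halts with an arbitrary output.

**Correctness.** *Phase $i$* consists of the rounds that are preceded by exactly $i$ replacements. Let
$$J=\lceil k\log(dk\Gamma^2)/\log1.003\rceil=O(L^2),$$
and apply Lemma 4.1 with $\delta'=\delta/(2(J+1)(1+\log W))$. We argue on the assumption that the events of Lemmas 4.1 and 4.3(ii) occur each time they are invoked.

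We claim that for $i\le\log W$, every frame in phase $i$ holds $w^{(i)}=2^iw^*/W$. This is true after Step 0, since $\|w^{(0)}\|\le1$. Rescaling preserves it by Lemma 4.2. For $i<\log W$ we have $\|2w^{(i)}\|\le W$, so Lemma 4.3(ii) carries it to the next phase.

In every phase, $\det Q$ starts at $\Gamma^{-2k}$ and grows by a factor of at least $1.003$ with each rescaling. Meanwhile $\|Q\|\le dk$ by Lemma 4.2. Hence a phase contains at most $J$ rescalings.

In phase $\log W$ the frame holds $w^*$ itself, and by (2.2) and Lemma 4.3(i) no replacement can occur. So within $(J+1)(1+\log W)$ rounds the oracle answers "small", and the output is as required. A union bound over these rounds and over at most $\log W$ replacements shows that our assumption fails with probability at most $\delta$.

**Running time analysis.** We use exact rational arithmetic, and first bound the lengths of the numbers.

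At all times $\|U\|^2\le dk$ and $Q\succeq2^{-J}\Gamma^{-2}I$. Hence $t(x)$ is a power of two that is at least $2^{-\mathrm{poly}(L)}$. The bound on $Q$ also shows that rounding a vector to $\mathrm{poly}(L)$ binary places moves it by at most $\gamma/2$ in $\mathcal H$.

The numbers $T$, $m$ and $\hat p_\tau$ are powers of two, so the entries of $\hat M$ are dyadic with $\mathrm{poly}(L)$ bits. The same is then true of $\psi(\hat M)G$, since $N=\mathrm{poly}(L)$. These bounds use only the norms of earlier matrices and not their bit lengths, so lengths do not accumulate across phases. Within a phase, each rescaling multiplies the common denominator of $Q$ by $h^2+9k$ and at most a $\mathrm{poly}(L)$-bit power of two. Thus $Q$, $Q^{-1}$ and the vectors $w(g_\tau)$ all have $\mathrm{poly}(L)$-bit entries over a common denominator.

We store the frame, the $T$ weight vectors and numbers $\hat p_\tau$ of the current round, and the seed. From these we can compute $x^j$, $t(x^j)$ and $\nu(x^j)$ with $n\,\mathrm{poly}(L)$ bit operations. We can therefore multiply a vector by $\hat M$ in one sweep over $j=1,\dots,m$. This takes $mn\,\mathrm{poly}(L)=(n^2/\epsilon)\,\mathrm{poly}(L)$ bit operations and $n\,\mathrm{poly}(L)$ bits of memory. Computing $A$ takes $k$ such products, and computing $\psi(\hat M)G$ by Horner's rule takes $kN$. There are $\mathrm{poly}(L)$ rounds, each with at most $T=\mathrm{poly}(L)$ queries. □

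## 6. Proof of the main theorem.

It remains to answer oracle queries from noisy examples. From now on $W$ comes from Theorem 2.4 with $\eta\ge\mathrm{poly}(\epsilon)$, so $\mathrm{poly}(L)=\tilde O(1)$.

**Lemma 6.1.** *Let $\theta=c_1/k^2$ for a small enough constant $c_1>0$, and suppose the source satisfies $\Pr[y\ne f(x)]\le\theta\epsilon$. Then a query of $\mathcal A$ can be answered validly, with probability at least $1-\delta'$, in one pass over at most $s/(2\epsilon)$ examples. Here $s=O((h^2+d)\gamma^{-2}\log(2/\delta'))$.*

*Proof.* Call an example a *hit* if $y\langle g,\Phi(x)\rangle\le6h^2$. The probability $p'$ of a hit satisfies $|p'-p|\le\theta\epsilon$. Read examples until $s$ hits have occurred. If this does not happen within $s/(2\epsilon)$ examples, answer "small".

Let $\tilde p$ be $s$ divided by the position of the $s$th hit in the infinite stream, with $\tilde p=0$ if $p'=0$. By the Chernoff bound, $0.9p'\le\tilde p\le1.1p'$ except with probability $2e^{-\Omega(s)}$. We answer "small" exactly when $\tilde p<2\epsilon$, and then $p\le3\epsilon$. Otherwise $p\ge\epsilon$ and $1.5\tilde p\in[p,2p]$. In that case we let $\hat p$ be the least power of two that is at least $1.5\tilde p$, and we let $u$ be the rounded average of $y\Phi(x)$ over the hits.

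We bound the error of $u$ when $p\ge\epsilon$. For a unit vector $e=(a,b)\in\mathcal H$ we have $|\langle e,\Phi(x)\rangle|\le2h+(|b\cdot x|-\sqrt k)_+$. Cauchy–Schwarz and Lemma 2.3(i) therefore give
$$\big\|\mathbf E[y\Phi\mathbf 1_{\rm hit}]-\mathbf E[f\Phi\mathbf 1_S]\big\|\le2\sup_e\mathbf E\big[\mathbf 1_{y\ne f(x)}|\langle e,\Phi\rangle|\big]\le\epsilon\,(4h\theta+2\sqrt{c\theta}).$$
Since $p'\ge\epsilon/2$ and $\|\mathbf E[f\Phi\mid S]\|\le2h$, it follows that
$$\big\|\mathbf E[y\Phi\mid{\rm hit}]-\mathbf E[f\Phi\mid S]\big\|=O(h\theta+\sqrt\theta)=O(\sqrt{c_1}/k)\le\gamma/4.$$

The first $s$ hits are i.i.d., and $\|\Phi\|^2\le h^2+d$. So the expected distance of their average from $\mathbf E[y\Phi\mid{\rm hit}]$ is at most $\sqrt{(h^2+d)/s}$. By the bounded differences inequality, the distance is at most $\gamma/4$ except with probability $\delta'/2$. Rounding adds at most $\gamma/2$. □

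This procedure keeps only counters and a running sum. With $\delta'=\delta/\mathrm{poly}(L)$ we have $s=\tilde O(n)$. Each answer then costs $\tilde O(n/\epsilon)$ examples, $\tilde O(n^2/\epsilon)$ bit operations, and $\tilde O(n)$ bits of memory.

*Proof (Main Theorem).* Algorithm $\mathcal B$ considers each $\epsilon'\in\{1/2,1/4,\dots\}$ with $\epsilon'\ge\epsilon/64$. Let $\theta$ be the corresponding value in Lemma 6.1, and take $W$ from Theorem 2.4 with $\eta=\theta\epsilon'/2$. Algorithm $\mathcal B$ runs $\mathcal A$ with accuracy parameter $\epsilon'$, answering each query from fresh examples by Lemma 6.1. Finally it tests the $O(\log(2/\epsilon))$ resulting hypotheses on $\tilde O(1/\epsilon)$ fresh examples and outputs the best. The failure probability $\delta$ is divided among all these steps. The resource bounds follow from Theorem 5.1 and the preceding paragraph.

Suppose that $\mathsf{opt}\le\theta\epsilon'/2$. Let $f$ be the approximator that Theorem 2.4 provides for an optimal threshold function. Then $\Pr[y\ne f(x)]\le\theta\epsilon'$, so the run with parameter $\epsilon'$ produces a hypothesis of error at most $3\epsilon'+\theta\epsilon'\le4\epsilon'$.

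Since $\theta=\Theta(1/\log^2(2/\epsilon'))$, the condition $\mathsf{opt}\le\theta\epsilon'/2$ holds whenever $\epsilon'\ge E$, where $E=C_1\,\mathsf{opt}\log^2(2/\mathsf{opt})$ for a suitable constant $C_1$. If $E>1/2$ there is nothing to prove. Otherwise the condition holds for some run with $\epsilon'\le\max(2E,\epsilon/32)$, and that run has error at most $8E+\epsilon/8$. By the multiplicative Chernoff bound, the selected hypothesis has error at most twice the best error plus $\epsilon/2$. This is at most $16E+\epsilon$. □

## 7. Every learner must read $\tilde\Omega(n^2/\epsilon)$ bits.

We now prove Theorem 1.3. We hide nearly $n$ unknown signs in a block of variables that matters only near the boundary of the threshold function. Recognizing that an example lies near the boundary requires reading a large part of it.

### 7.1. The hard functions.

In this section $L=10\ln(n/\epsilon)$. Let $b\ge1$ be an integer and put $\xi=2^{-b}$. We will choose $b$ so that $\xi=\Theta(\epsilon)$. Let $r$ be the largest odd integer that is at most $n/(b+1)$. Then $r=\Omega(n/L)$, and the hypothesis on $n$ ensures that $r\ge10^6L$.

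Form disjoint blocks $0,1,\dots,b$ of $r$ variables each. Write $v$ for block $0$ and $u$ for all other variables. For $\sigma\in\{-1,1\}^r$ let
$$f_\sigma(x)=\mathrm{sgn}\big(H(u)+\sigma\cdot v\big),\qquad H(u)=\sum_{j=1}^b2^j\cdot(\text{sum of block }j).$$
The argument of the sign is odd, and hence nonzero.

**Lemma 7.1.** *There is an absolute constant $c_2>0$ such that if $\sigma$ and $\sigma'$ differ in at least $r/4$ places, then $\Pr[f_\sigma\ne f_{\sigma'}]\ge c_2\xi$.*

*Proof.* Write $\sigma\cdot v=X+Y$ and $\sigma'\cdot v=X-Y$, where $X$ and $Y$ are independent sums of random signs. The functions disagree when $|H+X|<|Y|$. By the Paley–Zygmund inequality, $\Pr[|Y|\ge\sqrt r/4]=\Omega(1)$.

The variable $H$ is a sum of $r$ independent variables, each uniform on a symmetric arithmetic progression of step $4$ and length $2^b$. It is therefore symmetric and unimodal on its lattice, with standard deviation $O(\sqrt r/\xi)$. Chebyshev's inequality and unimodality give $\Pr[|H|\le\sqrt r/10]=\Omega(\xi)$. In the same way, $\Pr[|X|\le\sqrt r/10]=\Omega(1)$. The three events are independent, and together they force a disagreement. □

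### 7.2. The information in one example.

Let $P_\sigma$ be the law of $(x,f_\sigma(x))$. Let $P_0$ be the law of $(x,y)$ with $y=\mathrm{sgn}(H(u)+\sum_iv_i')$, where $v'\in\{-1,1\}^r$ is uniform and independent of $x$. The pair $(u,y)$ has the same law under $P_\sigma$ and $P_0$. On the support of $P_\sigma$, the likelihood ratio is $1/P_0(y\mid u)\le2^r$.

**Lemma 7.2.** *Fix $\sigma$ and a decision tree that probes a single example. Let $\bar D$ be its expected number of probes under $P_\sigma$. The Kullback–Leibler divergence of its leaf distribution under $P_\sigma$ from its leaf distribution under $P_0$ is $O(\xi L^{5/2}/r)\cdot\bar D$.*

*Proof.* The claim is trivial if the tree makes no probes, so assume $\bar D\ge1$. We may assume that the tree probes $y$ first, since this at most doubles $\bar D$ and cannot decrease the divergence.

Cut the tree after $D=\lfloor r/(10^5L)\rfloor$ further probes. A leaf of the cut tree is a pair $\omega=(y,\pi)$, where $\pi$ is an assignment to $|\pi|\le D$ variables. Call $\omega$ *deep* if the original tree continues below it. At a deep leaf we reveal the entire example, which again cannot decrease the divergence.

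We have $P_\sigma(\omega)=2^{-|\pi|}P_\sigma(y\mid\pi)$, and similarly for $P_0$. Put $\rho(\omega)=P_\sigma(\omega)/P_0(\omega)\le2^r$, ignoring leaves that have probability zero under both laws. By the chain rule the divergence is at most $I_1+I_2$, where
$$I_1=\sum_\omega P_0(\omega)(\rho\ln\rho-\rho+1),\qquad I_2=\mathbf E_{P_\sigma}\Big[\mathbf 1_{\rm deep}\Big(\ln\frac1{P_0(y\mid u)}+\ln\frac1{\rho(\omega)}\Big)\Big].$$

*Anticoncentration.* Given $\pi$, choose one unrevealed variable in each of the blocks $1,\dots,b-1$. Fix all other variables except the unrevealed ones in block $b$, of which there are at least $r/2$. By uniqueness of binary expansions, the value of $H$ determines the $b-1$ chosen variables and the sum of block $b$. So for every $a$,
$$\Pr[H=a\mid\pi]\le2^{1-b}\sqrt{2/r}\le\lambda,\qquad\text{where }\lambda=3\xi/\sqrt r. \tag{7.1}$$

*Typical leaves.* Let $Z$ be the sum of $\sigma_iv_i$ over the revealed variables of block $0$. Call $\omega$ *typical* if $Z$, and the revealed sum in each other block, are at most $\sqrt r/100$ in magnitude. When the subtree for a fixed label is run on a uniform $x$, each of these sums is a martingale with at most $D$ steps. Put $\zeta=e^{-L}$. Azuma's inequality gives
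$$\sum_{\omega\text{ atypical}}2^{-|\pi|}\le4ne^{-5L}\le\zeta. \tag{7.2}$$

At a typical leaf, the revealed part of the linear form has magnitude at most $a=2^{b+1}\sqrt r/100$. The unrevealed part is symmetric, and by (7.1) it lies in $[-a,a]$ with probability at most $\lambda(2a+1)\le1/4$. The same reasoning applies to $P_0$. Hence
$$P_\sigma(y\mid\pi)\ge\tfrac14\quad\text{and}\quad P_0(y\mid\pi)\ge\tfrac14\qquad\text{for typical }\omega. \tag{7.3}$$

Couple the two laws by setting $v'_i=\sigma_iv_i$ at the unrevealed positions, and let $Z'$ be the sum of the remaining $v_i'$. The two labels differ for at most $|Z-Z'|$ values of $H$. Therefore $|P_\sigma(y\mid\pi)-P_0(y\mid\pi)|\le\lambda(|Z|+\sqrt{|\pi|})$, and
$$|\rho(\omega)-1|\le4\lambda\big(|Z|+\sqrt{|\pi|}\big)\le\xi\qquad\text{for typical }\omega. \tag{7.4}$$

*Bounding $I_1$.* By (7.2), atypical leaves contribute at most $(r+1)\zeta$. For typical leaves we use $\rho\ln\rho-\rho+1\le(\rho-1)^2\le32\lambda^2(Z^2+|\pi|)$. Orthogonality of martingale increments gives $\sum_\omega2^{-|\pi|}Z^2\le\sum_\omega2^{-|\pi|}|\pi|$. By (7.2) and (7.3), this last sum is at most $4\bar D+D\zeta$. Thus
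$$I_1=O(\xi^2/r)\,\bar D+O(r\zeta).$$

*Bounding $I_2$.* By (7.4), $\ln(1/\rho)\le2\xi$ at typical leaves. At atypical leaves we use $P_\sigma(\omega)\ln(1/\rho)\le P_0(\omega)$. So the second logarithm contributes at most $2\xi P_\sigma[\text{deep}]+\zeta$.

For the first logarithm, the event $P_0(y\mid u)<\zeta$ has probability at most $\zeta$, so it contributes at most $r\zeta$. Outside this event the logarithm is at most $L$. If in addition $|H|>\sqrt{2rL}$, the one-sided Hoeffding bound shows that the label $-\mathrm{sgn}(H)$ has conditional probability less than $\zeta$. Then $y=\mathrm{sgn}(H)$, and the logarithm is at most $2\zeta$. For the remaining case, (7.1)–(7.3) give
$$P_\sigma\big[\text{deep},\ |H|\le\sqrt{2rL}\big]\le O(\xi\sqrt L)\sum_{\omega\text{ deep}}2^{-|\pi|}\le O(\xi\sqrt L)\big(4P_\sigma[\text{deep}]+\zeta\big).$$
Since $P_\sigma[\text{deep}]\le\bar D/D$, we obtain
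$$I_2=O(\xi L^{5/2}/r)\,\bar D+O\big((r+L^{3/2})\zeta\big).$$
The additive terms in $I_1$ and $I_2$ are absorbed, because $\zeta=(\epsilon/n)^{10}$ and $\bar D\ge1$. □

### 7.3. Proof of Theorem 1.3.

Let $b$ be the largest integer with $c_22^{-b}>2\epsilon$. Then $\xi=\Theta(\epsilon)$, and $b\ge1$ because $\epsilon\le1/C$. Choose $\sigma$ uniformly from a code in $\{-1,1\}^r$ of size $2^{\Omega(r)}$ and minimum distance at least $r/4$. By Lemma 7.1, a hypothesis of error at most $\epsilon$ determines $\sigma$.

Fix the learner's random bits so that it succeeds with probability at least $2/3$ over $\sigma$ and the table. By Fano's inequality, its transcript has mutual information $\Omega(r)$ with $\sigma$. This information is at most the average, over $\sigma$, of the divergence of the transcript on a $P_\sigma$-table from the transcript on a $P_0$-table.

The examples are independent, so the log-likelihood ratio of a transcript is $\sum_j\ln(P_\sigma(\omega_j)/P_0(\omega_j))$, where $\omega_j$ is the revealed part of example $j$. Once all other examples are fixed, the learner acts on example $j$ as a decision tree with leaf $\omega_j$. By Lemma 7.2, the expectation of the $j$th term is at most $O(\xi L^{5/2}/r)$ times the expected number of probes to example $j$. Summing over $j$, the number of probes is
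$$\Omega\big(r^2/(\xi L^{5/2})\big)=\Omega\big(n^2/(\epsilon L^{9/2})\big).\qquad\square$$

## 8. Applications to other learning models.

### 8.1. Learning with nasty noise.

Only the implementation of the oracle has to change. We use the following result of Cheng, Diakonikolas and Ge.

**Theorem 8.1** ([6]). *Let $0<\theta<1/3$. Suppose $N=\Omega((d\log d)/\theta)$ points are drawn from a distribution on $\mathbb R^d$ with covariance at most $\sigma^2I$, and a $\theta$ fraction of them are replaced adversarially. With probability at least $9/10$, the mean can be estimated to within $O(\sigma\sqrt\theta)$ using $Nd\cdot\mathrm{poly}(\log(Nd),1/\theta)$ arithmetic operations.*

*Proof (Theorem 1.4).* It suffices to reach error $4\epsilon$. Let $\theta=c_3/k^3$ for a small constant $c_3$, and assume the noise rate is at most $\theta\epsilon/2$. Let $f$ approximate the target as in Theorem 2.4, with $\eta=\theta\epsilon/4$. We use one sample of size $m_0$ for all queries. Call the original points, labeled by $f$, the *clean* sample. Except with probability $e^{-\Omega(\theta\epsilon m_0)}$, the sample we receive differs from the clean one in at most $\theta\epsilon m_0$ places.

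Define hits as in Lemma 6.1. We claim that for a suitable $m_0=\tilde O(n/\epsilon)$, with probability at least $1-\delta/4$, the clean sample has the following properties for *every* query that $\mathcal A$ could make.

(a) The fraction of hits is within $0.01\max(p,\epsilon)$ of $p$.

(b) If $p\ge\epsilon$, the average of $f\Phi$ over the hits is within $\gamma/8$ of $\mathbf E[f\Phi\mid S]$, and the tails of these vectors have second-moment matrix of norm $O(k)$.

For a single query, (a) fails with probability $2e^{-\Omega(\epsilon m_0)}$. For (b), inequality (2.1) shows that conditioned on $S$, the vector $f\Phi$ is $O(h)$-subgaussian in every direction, and its tail is $O(\sqrt k)$-subgaussian. Given their number, the hits are i.i.d. The standard bounds for empirical means and second moments of subgaussian vectors [18] show that (b) fails with probability at most $e^{O(d+k)-\Omega(\epsilon m_0\gamma^2/h^2)}$. By the proof of Theorem 5.1, a query is described by $\tilde O(n)$ bits, a bound that does not depend on $m_0$. A union bound over all descriptions proves the claim.

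To answer a query, let $\tilde p$ be the fraction of hits in the received sample. Answer "small" if $\tilde p<2\epsilon$, and otherwise choose $\hat p$ as in Lemma 6.1. By (a), these answers are valid. In the second case, the uniform distributions on the received hits and on the clean hits are within total variation distance $O(\theta)$.

For the head of $u$ we take the average head of $y\Phi(x)$ over the received hits. Heads have norm at most $h$, so this is within $O(h\theta)\le\gamma/8$ of the clean average.

For the tail we draw independent samples from the received hits. By coupling, with probability at least $9/10$ these form an $O(\theta)$-corrupted sample from the clean hits. By (b) and Theorem 8.1, we can estimate the clean average tail to within $O(\sqrt{k\theta})=O(\sqrt{c_3}/k)$ with probability at least $4/5$. Repeat this $\tilde O(1)$ times, and choose the estimate whose median distance to the others is least. This at most triples the error, which is then at most $\gamma/8$, and it reduces the failure probability to $\delta/\mathrm{poly}(L)$.

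After rounding, $u$ is within $\gamma$ of $\mathbf E[f\Phi\mid S]$. Theorem 5.1 now gives a threshold function within $3\epsilon$ of $f$, and hence within $4\epsilon$ of the target. □

### 8.2. Online prediction.

*Proof (Theorem 1.5).* Set $\epsilon=n/N$ and $\delta=1/N$. Let $f$ approximate the target as in Theorem 2.4, with $\eta=\theta\epsilon$ and $\theta$ as in Lemma 6.1. Run $\mathcal A$, answering its queries from the stream by Lemma 6.1.

While the query $g$ is being answered, predict $\mathrm{sgn}(w(g)\cdot x)$. Every mistake is a hit, so each of the $\mathrm{polylog}\,N$ queries costs at most $s=n\,\mathrm{polylog}\,N$ mistakes. If $\mathcal A$ halts before the stream ends, predict with its output. This adds at most $4\epsilon N+O(\delta N)=O(n)$ mistakes in expectation. The memory bound is that of $\mathcal A$, and the total time is $(n^2/\epsilon+nN)\,\mathrm{polylog}\,N=nN\,\mathrm{polylog}\,N$. □

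### 8.3. Learning in parallel.

*Proof (Theorem 1.6).* Give each query of $\mathcal B$ its own segment of the array. Then $\mathcal B$ is a sequence of $\tilde O(1)$ steps of two kinds. A step of the first kind is a computation on $k\times k$ matrices, which takes $\tilde O(1)$ sequential time. A step of the second kind generates points coordinatewise, takes inner products, sums vectors, or locates the first $s$ hits by a prefix sum. All numbers have $\tilde O(1)$ bits. With balanced binary trees, each step of the second kind takes $\tilde O(1)$ parallel time and $\tilde O(n^2/\epsilon)$ work. □

## REFERENCES

[1] S. Ben-David and E. Dichterman, *Learning with restricted focus of attention*, J. Comput. System Sci., 56 (1998), pp. 277–298.

[2] A. Blum, A. Frieze, R. Kannan, and S. Vempala, *A polynomial-time algorithm for learning noisy linear threshold functions*, Algorithmica, 22 (1998), pp. 35–52.

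[3] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang, *Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances*, in Proc. STOC, 2021.

[4] N. Bshouty, N. Eiron, and E. Kushilevitz, *PAC learning with nasty noise*, Theoret. Comput. Sci., 288 (2002), pp. 255–275.

[5] G. Chandrasekaran, A. Klivans, K. Stavropoulos, and A. Vasilyan, *A fully polynomial-time algorithm for robustly learning halfspaces over the hypercube*, arXiv:2511.07244.

[6] Y. Cheng, I. Diakonikolas, and R. Ge, *High-dimensional robust mean estimation in nearly-linear time*, in Proc. SODA, 2019.

[7] C. K. Chow, *On the characterization of threshold functions*, in Proc. Symposium on Switching Circuit Theory and Logical Design, 1961, pp. 34–38.

[8] M. B. Cohen, Y. T. Lee, and Z. Song, *Solving linear programs in the current matrix multiplication time*, J. ACM, 68 (2021).

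[9] D. Dadush, L. Végh, and G. Zambelli, *Rescaling algorithms for conic feasibility*, Math. Oper. Res., 45 (2020), pp. 732–754.

[10] S. Dasgupta, A. Kalai, and C. Monteleoni, *Analysis of Perceptron-based active learning*, J. Mach. Learn. Res., 10 (2009), pp. 281–299.

[11] A. De, I. Diakonikolas, V. Feldman, and R. Servedio, *Nearly optimal solutions for the Chow Parameters Problem and low-weight approximation of halfspaces*, J. ACM, 61 (2014); arXiv:1206.0985.

[12] I. Diakonikolas, G. Iakovidis, and M. Ma, *Near-optimal robust learning of halfspaces over the hypercube*, arXiv:2612.31815.

[13] J. Dunagan and S. Vempala, *A simple polynomial-time rescaling algorithm for solving linear programs*, Math. Program., 114 (2008), pp. 101–114.

[14] N. Halko, P.-G. Martinsson, and J. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.

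[15] R. Hoberg and T. Rothvoss, *An improved deterministic rescaling for linear programming algorithms*, in Proc. IPCO, 2017.

[16] A. Kalai, A. Klivans, Y. Mansour, and R. Servedio, *Agnostically learning halfspaces*, SIAM J. Comput., 37 (2008), pp. 1777–1805.

[17] R. O'Donnell and R. Servedio, *The Chow Parameters Problem*, SIAM J. Comput., 40 (2011), pp. 165–199.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[19] S. Yan and C. Zhang, *Revisiting Perceptron: Efficient and label-optimal learning of halfspaces*, in Proc. NeurIPS, 2017.
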